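# Bounded penalty parameters without second-order conditions in an augmented Lagrangian method with multiplier cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safeguarded augmented Lagrangian methods are known to keep the penalty parameter bounded under second-order conditions or error bounds. We study a variant in which an unsuccessful iteration cuts the box of multiplier estimates, and the penalty parameter is increased only when little of the box remains. If the subproblems are approximately minimized over a fixed compact set, the penalty parameters are bounded if and only if the box contains an augmented Lagrange multiplier. The final parameter is then either the initial one or within a user-chosen factor of the least possible value. With $q$ penalized constraints, accuracy $\varepsilon$ costs $O(q\log(1/\varepsilon))$ subproblems per value of the parameter, and this order is optimal in a deterministic oracle model. These results need no constraint qualification, second-order condition or error bound. We also treat subproblems solved only to approximate stationarity near a KKT point. There, with tighter tolerances, uniqueness of the multipliers can be dropped if their estimates are bounded. Alternatively, for analytic data, second-order sufficiency can be weakened to local minimality of the augmented Lagrangian.

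**Keywords:** nonlinear programming; augmented Lagrangian methods; penalty parameters; cutting planes

**AMS Subject Classifications:** 90C30; 65K05; 90C60

## 1. Introduction

This paper concerns the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega,\tag{1}$$

where $\Omega=\{x\in\mathbb R^n\mid \underline h(x)=0,\ \underline g(x)\le 0\}$, the maps $h$ and $g$ have $m$ and $p$ components, and all functions are continuously differentiable. The lower-level constraints, which define $\Omega$, are kept in the subproblems. The upper-level constraints are penalized through the Powell–Hestenes–Rockafellar function

$$L_\rho(x,y)=f(x)+\frac\rho2\left(\Big\|h(x)+\frac\lambda\rho\Big\|^2+\Big\|\Big(g(x)+\frac\mu\rho\Big)_+\Big\|^2\right),\qquad y=(\lambda,\mu).$$

Algencan [2] keeps the estimates $y$ in a box and increases $\rho$ whenever a measure of progress fails to decrease by a fixed factor. Large values of $\rho$ make the subproblems hard, so one wants to know when the number of increases is finite.

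In [2] this was established under linear independence of the active gradients, strict complementarity and a second-order condition. Birgin, Fernández and Martínez [5, Theorem 3.1] changed the measure of progress. They proved boundedness when the iterates converge to a point with a unique multiplier vector at which the second-order sufficient condition (SOSC) holds, and they proposed looking for weaker hypotheses.

Fernández and Solodov [9] removed the constraint qualification, for starting multipliers close to one that satisfies the SOSC. Izmailov, Kurennoy and Solodov [15] replaced the SOSC, for equality constraints, by noncriticality of the multiplier, which amounts to a local error bound. Conic and composite problems are treated under second-order conditions or error bounds in [8,13,16]. Rockafellar [22] works with a local convexity property and obtains linear rates under additional growth conditions.

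A method that minimizes its subproblems can reach feasibility and complementarity with bounded $\rho$ only if the augmented duality gap is closed by some pair $(y,\rho)$. Such a vector $y$ is an augmented Lagrange multiplier [21,23]; we call it *exact*. We show that this necessary condition becomes sufficient after a modification of the algorithm. Our results are the following.

1. Suppose that the subproblems are approximately minimized over a fixed compact set containing a feasible point. Let $\rho^*\in[0,\infty]$ be the infimum of the parameters for which the box contains an exact multiplier. Then
$$\rho^*\le\lim_{k\to\infty}\rho_k\le\max\{\rho_1,\ \gamma\rho^*/(1-\theta)\},$$
where $\gamma>1$ and $\theta\in(0,1)$ are chosen by the user (Theorem 3.1). The starting multiplier is arbitrary, solutions need not be isolated, and the iterates need not converge.
2. In the same setting, if $\rho^*<\infty$, the best Karush–Kuhn–Tucker (KKT) residual decreases R-linearly (Corollary 3.1). The number of subproblems has the optimal order in an oracle model (Theorem 4.1).
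3. Suppose instead that the subproblems are solved only to approximate stationarity, and that the iterates stay near a KKT point with a multiplier in the box. Then the theorem of [5] holds for the new algorithm. With tighter tolerances, uniqueness may be replaced by boundedness of the multiplier estimates. Alternatively, for analytic data, the SOSC may be replaced by local minimality of the augmented Lagrangian (Theorem 3.2).

Some modification is unavoidable. Section 4.1 gives a problem with $\rho^*=0$ on which the algorithms of [2,5] drive $\rho_k$ to infinity.

The modification uses the centre-of-gravity method of Levin [17] and Newman [20]. The closest idea known to us is the use of cuts and volumes to obtain small residuals for nonexpansive maps [14] and for variational inequalities with a Minty solution [1]. Cutting-plane models of augmented duals appear in [7], and a different way of correcting multiplier estimates appears in [10]. Our lower bound adapts the resisting oracle of Nemirovsky and Yudin [19]. What we add is the use of the remaining volume as a certificate that the penalty parameter is too small, together with the analysis of when this certificate is valid.

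Section 2 presents the algorithm and its global convergence. Section 3 contains the boundedness theorems, Section 4 the example and the lower bound, and Section 5 some closing comments.

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $B(x,\delta)$ is a closed ball. The operations $\min$, $\max$ and $v_+=\max\{v,0\}$ act componentwise. The columns of $\nabla h$ are the gradients $\nabla h_i$, and Lagrangians are differentiated with respect to $x$. We write $\Pi_Y$ for the projection onto $Y$. In proofs, $C$ is a positive constant that may change from line to line.

## 2. Algorithm

Let $q=m+p\ge1$ and $Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, where $\lambda_{\min}<\lambda_{\max}$ and $\mu_{\max}>0$. Let $R$ be the diameter of $Y$. For $y=(\lambda,\mu)$ and $z=(v,w)$, the Lagrangian and the KKT residual are

$$\mathcal L(x,y,z)=f(x)+\lambda^Th(x)+\mu^Tg(x)+v^T\underline h(x)+w^T\underline g(x),$$

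$$\sigma(x,y,z)=\big\|\big(\nabla\mathcal L(x,y,z),\ h(x),\ \min\{-g(x),\mu\},\ \underline h(x),\ \min\{-\underline g(x),w\}\big)\big\|_\infty .$$

**Algorithm 2.1.** Let $r,\theta\in(0,1)$, $\gamma>1$, $\rho_1>0$, $s_1>0$ and $\bar y^1\in Y$. Let $\{\bar\varepsilon_k\}$ be a nonnegative sequence that tends to zero. Set $P_1=Y$ and $k\leftarrow1$.

*Step 1.* Choose $\varepsilon_k\in[0,\min\{s_k,\bar\varepsilon_k\}]$. Find $x^k$ and $z^k=(v^k,w^k)$, with $w^k\ge0$, such that

$$\begin{gathered}\|\nabla L_{\rho_k}(x^k,\bar y^k)+\nabla\underline h(x^k)v^k+\nabla\underline g(x^k)w^k\|_\infty\le\varepsilon_k,\\ \|\underline h(x^k)\|_\infty\le\varepsilon_k,\qquad\|\min\{-\underline g(x^k),w^k\}\|_\infty\le\varepsilon_k.\end{gathered}\tag{2}$$

*Step 2.* With $\bar y^k=(\bar\lambda^k,\bar\mu^k)$, compute

$$V^k=\big(h(x^k),\ \max\{g(x^k),-\bar\mu^k/\rho_k\}\big),\qquad y^{k+1}=(\lambda^{k+1},\mu^{k+1})=\bar y^k+\rho_kV^k.\tag{3}$$

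*Step 3.* If $\|V^k\|\le s_k$, call the iteration *successful*, set
$$s_{k+1}=rs_k,\quad\rho_{k+1}=\rho_k,\quad P_{k+1}=P_k,\quad\bar y^{k+1}=\Pi_Y(y^{k+1}),$$
and go to Step 6.

*Step 4.* Set $s_{k+1}=s_k$ and
$$Q_k=\{y\in P_k\mid (y-\bar y^k)^TV^k\ge0\},\qquad\tau_k=\min\{1,\ \theta\rho_ks_k/(4R)\}.$$
If
$$\operatorname{vol}(Q_k)\ge\tau_k^{\,q}\operatorname{vol}(Y),\tag{4}$$
set $\rho_{k+1}=\rho_k$ and $P_{k+1}=Q_k$, let $\bar y^{k+1}$ be the centroid of $Q_k$, and go to Step 6.

*Step 5.* Set $\rho_{k+1}=\gamma\rho_k$, $P_{k+1}=Y$ and $\bar y^{k+1}=\Pi_Y(y^{k+1})$.

*Step 6.* Set $k\leftarrow k+1$ and return to Step 1.

Steps 1 and 2 are those of [5]. In particular, Step 1 can be carried out if $\Omega$ is nonempty and compact and its points satisfy a constraint qualification [5, Lemma 2.1]. The vector $V^k$ is the measure of progress of [2], and we compare it with a target, as in [6]. The essential change is Step 4, which tries other multipliers before $\rho_k$ is increased.

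We write $\sigma_k=\sigma(x^k,y^{k+1},z^k)$ and $\rho_\infty=\lim_k\rho_k$. A *phase* is a maximal set of consecutive iterations with the same penalty parameter.

**Lemma 2.1.** *For every $k$ we have $\sigma_k\le\max\{\varepsilon_k,\|V^k\|\}$. Hence $\sigma_k\le s_k$ at successful iterations.*

*Proof.* By (3), $\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+$. The first vector in (2) is therefore $\nabla\mathcal L(x^k,y^{k+1},z^k)$. Moreover,

$$g_i(x^k)\le V^k_{m+i},\quad\text{with equality if }\mu_i^{k+1}>0.\tag{5}$$

Whether $\mu_i^{k+1}$ is positive or zero, (5) gives $|\min\{-g_i(x^k),\mu_i^{k+1}\}|\le|V^k_{m+i}|$. The other components of the residual are bounded by (2) and (3). ∎

**Lemma 2.2.** *Suppose that there are $J<\infty$ phases, and let $\varepsilon\in(0,s_1]$. Put*
$$S=1+\left\lceil\frac{\ln(s_1/\varepsilon)}{\ln(1/r)}\right\rceil,\qquad\tau=\min\Big\{1,\frac{\theta\rho_1r\varepsilon}{4R}\Big\}.$$
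*Then there is a successful iteration $k$ with $s_k\le\varepsilon$ and*
$$k\le2S+J\big(2+2.2\,q\ln(1/\tau)\big).\tag{6}$$

*Proof.* Consider the iterations up to the $S$th successful one, or all iterations if there are fewer than $S$ successes. At each of them $s_k\ge s_1r^{S-1}\ge r\varepsilon$, so $\tau_k\ge\tau$.

Call iteration $k$ *central* if $\bar y^k$ was computed at Step 4. An iteration that is not central opens a phase or follows a success. There are at most $J+S$ such iterations.

By Grünbaum's theorem [11], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Thus $\operatorname{vol}(Q_k)\le(1-1/e)\operatorname{vol}(P_k)$ at every unsuccessful central iteration. If a phase contains $\nu\ge1$ of these among the iterations considered, the first $\nu-1$ of them satisfy (4). Hence $(1-1/e)^{\nu-1}\ge\tau^q$, which gives $\nu\le1+2.2\,q\ln(1/\tau)$.

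Adding the successful iterations, we find that the number of iterations considered is at most the right-hand side of (6). So the $S$th success occurs, and there $s_k=s_1r^{S-1}\le\varepsilon$. ∎

Let $K$ be the set of successful iterations if $\rho_\infty<\infty$, and the set of all iterations otherwise. By Lemma 2.2, $K$ is infinite. The global convergence properties of [2,5] hold along $K$. They involve the constant positive linear dependence (CPLD) constraint qualification, which we do not use elsewhere.

**Theorem 2.1.** *Let $x^*$ be a limit point of $\{x^k\}_{k\in K}$.*

1. *The point $x^*$ lies in $\Omega$, and it is feasible if $\rho_\infty<\infty$.*
2. *If the lower-level constraints satisfy CPLD at $x^*$, then $x^*$ is a KKT point for the minimization of $\|h\|^2+\|g_+\|^2$ over $\Omega$.*
3. *If $x^*$ is feasible and the constraints of (1) satisfy CPLD there, then $x^*$ is a KKT point of (1).*

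*Proof.* These are the conclusions of [5, Theorem 2.1]. Its proof, including that of [5, Lemma 2.3], uses only four properties of the sequence: the relations (2)–(3), the boundedness of $\{\bar y^k\}$, the limit $\varepsilon_k\to0$, and the fact that either $\rho_k\to\infty$ or $\sigma_k\to0$. The first three hold by construction. The last holds along $K$ by Lemmas 2.1 and 2.2. ∎

## 3. Penalty boundedness and order of convergence

Both theorems of this section rest on the following observation.

**Lemma 3.1.** *Suppose that some $y^*\in Y$ satisfies*
$$(y^*-\bar y^k)^TV^k\ge\frac\theta4\rho_k\|V^k\|^2\tag{7}$$
*at all the unsuccessful iterations of a phase. Then this phase never ends.*

*Proof.* Let $\rho$ be the parameter of the phase and $k$ one of its unsuccessful iterations. The set $W=y^*+\tau_k(Y-y^*)$ is contained in $Y$ and has volume $\tau_k^{\,q}\operatorname{vol}(Y)$.

Let $y\in W$, and let $j\le k$ be an unsuccessful iteration of the phase. Since $s_k\le s_j<\|V^j\|$,
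$$\|y-y^*\|\le\tau_kR\le\theta\rho\|V^j\|/4.$$
By (7), $(y-\bar y^j)^TV^j\ge0$. Thus $W$ survives all the cuts made so far in the phase, that is, $W\subseteq Q_k$. Hence (4) holds and Step 5 is not reached. ∎

### 3.1 Subproblems solved by minimization

**Assumption A1.** All the iterates lie in a compact set $D\subseteq\Omega$ that contains a feasible point of (1).

**Assumption A2.** For all $k$, $\ L_{\rho_k}(x^k,\bar y^k)\le\min_{x\in D}L_{\rho_k}(x,\bar y^k)+\theta\rho_ks_k^2/4$.

The choice $D=\Omega$ is natural for convex problems and in global optimization. For a local analysis one takes the intersection of $\Omega$ with a small ball.

Let $f^*$ be the least value of $f$ at the feasible points of $D$. Define $\ell_\rho(x,y)=L_\rho(x,y)-\|y\|^2/(2\rho)$. Minimization in each coordinate gives the classical formula

$$\ell_\rho(x,y)=\min\Big\{f(x)+y^Tu+\frac\rho2\|u\|^2\ \Big|\ u=(h(x),u'),\ u'\ge g(x)\Big\}.\tag{8}$$

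For $(x,y,\rho)=(x^k,\bar y^k,\rho_k)$ the minimum is attained at $u=V^k$. By (8), $\ell_\rho$ is nondecreasing in $\rho$. Taking $u=0$ at feasible points shows that $\min_D\ell_\rho(\cdot,y)\le f^*$.

We call $y$ *exact for $\rho$* if $\ell_\rho(x,y)\ge f^*$ for all $x\in D$. We put

$$\rho^*=\inf\{\rho>0\mid\text{some }y\in Y\text{ is exact for }\rho\},\qquad\inf\emptyset=\infty.$$

**Theorem 3.1.** *Under Assumptions A1 and A2,*
$$\rho^*\le\rho_\infty\le\max\Big\{\rho_1,\ \frac{\gamma\rho^*}{1-\theta}\Big\}.\tag{9}$$
*In particular, $\{\rho_k\}$ is bounded if and only if $Y$ contains a multiplier that is exact for some $\rho$.*

*Proof.* Consider a phase whose parameter $\rho$ satisfies $(1-\theta)\rho>\rho^*$. By monotonicity, some $y^*\in Y$ is exact for $(1-\theta)\rho$. Let $k$ be an unsuccessful iteration of this phase. Assumption A2 gives

$$f(x^k)+(\bar y^k)^TV^k+\frac\rho2\|V^k\|^2=\ell_\rho(x^k,\bar y^k)\le f^*+\frac\theta4\rho s_k^2.\tag{10}$$

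Exactness and (8), with $u=V^k$, give

$$f^*\le f(x^k)+(y^*)^TV^k+\frac{(1-\theta)\rho}2\|V^k\|^2.\tag{11}$$

Adding (10) and (11) and using $s_k<\|V^k\|$, we obtain
$$(y^*-\bar y^k)^TV^k\ge\frac\theta2\rho\|V^k\|^2-\frac\theta4\rho s_k^2\ge\frac\theta4\rho\|V^k\|^2.$$
By Lemma 3.1 the phase never ends. So $\rho_k$ is increased only if $\rho_k\le\rho^*/(1-\theta)$, which proves the upper bound.

For the lower bound we may assume that $\rho_\infty<\infty$. By Lemma 2.2, $s_k\to0$ and $V^k\to0$ along $K$. Take a subsequence of $K$ on which $x^k\to\hat x\in D$ and $\bar y^k\to\hat y\in Y$. By (3) and (5), $\hat x$ is feasible. For every $x\in D$ and all large $k$, Assumption A2 gives
$$\ell_{\rho_\infty}(x,\bar y^k)\ge f(x^k)+(\bar y^k)^TV^k-\frac\theta4\rho_\infty s_k^2.$$
In the limit, $\ell_{\rho_\infty}(x,\hat y)\ge f(\hat x)\ge f^*$. Thus $\hat y$ is exact for $\rho_\infty$, and $\rho^*\le\rho_\infty$. ∎

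**Corollary 3.1.** *Let Assumptions A1 and A2 hold, with $\rho^*<\infty$. At the $j$th successful iteration, $\sigma_k\le s_1r^{j-1}$ and $|f(x^k)-f^*|=O(r^j)$. For $\varepsilon\in(0,s_1]$, an iterate with $\sigma_k\le\varepsilon$ is found within the number of subproblems given by (6), where $J=1+\log_\gamma(\rho_\infty/\rho_1)$ is bounded through (9).*

*Proof.* The assertions on $\sigma_k$ follow from Theorem 3.1 and Lemmas 2.1 and 2.2. Inequality (10), with $\rho=\rho_k$, holds at every iteration and gives $f(x^k)\le f^*+Cs_k$ at successful ones. Applying (8) to an exact multiplier, as in (11), gives $f(x^k)\ge f^*-Cs_k$ there. ∎

*Remarks.* (i) The proof of the upper bound uses Assumption A2 only through (10), which compares the value of the subproblem with $f^*$.

(ii) The proof of the lower bound does not depend on how $\bar y^k\in Y$ is chosen. It applies to any method that makes $V^k$ and the minimization error tend to zero. Since $\gamma/(1-\theta)$ can be taken arbitrarily close to 1, the upper bound is essentially the best possible.

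(iii) The box may be enlarged together with $\rho$, as in [4]. Let $Y(\rho)$ be increasing boxes whose union is $\mathbb R^m\times\mathbb R^p_+$, and use $Y(\rho)$ both in the phase with parameter $\rho$ and in the definition of $\rho^*$. The proof of Theorem 3.1 is unchanged. Boundedness is then equivalent to the existence of an exact multiplier of any size.

### 3.2 Subproblems solved to stationarity

We now drop Assumptions A1 and A2 and require only (2), as in [5]. Put $c=(h,g,\underline h,\underline g)$ and $\pi=(y,z)$, so that $\mathcal L(x,\pi)=f(x)+\pi^Tc(x)$. Let $E$ and $I$ be the index sets of the equalities and inequalities. We assume B1 below throughout this subsection, and use the other assumptions in different combinations.

**Assumption B1.** The point $x^*$ is a KKT point of (1) with multiplier $\pi^*=(y^*,z^*)$, where $y^*\in Y$. The functions $f$ and $c$ are twice continuously differentiable near $x^*$.

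**Assumption B2.** The vector $\pi^*$ is the only multiplier at $x^*$.

**Assumption B3** (SOSC)**.** We have $\xi^T\nabla^2\mathcal L(x^*,\pi^*)\xi>0$ for every $\xi\ne0$ such that $\nabla f(x^*)^T\xi\le0$, $\nabla c_i(x^*)^T\xi=0$ for $i\in E$, and $\nabla c_i(x^*)^T\xi\le0$ for $i\in I$ with $c_i(x^*)=0$.

**Assumption B4.** The functions $f$ and $c$ are analytic near $x^*$. For some $\bar\rho>0$, the point $x^*$ is a local minimizer, not necessarily strict, of
$$\varphi(x)=f(x)-f(x^*)+\frac{\|\tilde\pi(x)\|^2-\|\pi^*\|^2}{2\bar\rho},$$
where $\tilde\pi_i(x)=\pi_i^*+\bar\rho c_i(x)$ for $i\in E$ and $\tilde\pi_i(x)=(\pi_i^*+\bar\rho c_i(x))_+$ for $i\in I$.

*Remark.* Up to a constant, $\varphi$ is the augmented Lagrangian with all the constraints penalized, and $\varphi(x^*)=0$. It is classical that B3 makes $x^*$ a local minimizer of $\varphi$ for large $\bar\rho$ [9,21]. The converse fails: for $f=x_1^4+x_1^2x_2$, $h=x_2$ and $\bar\rho=1/2$, we have $\varphi=(x_1^2+x_2/2)^2$, while B3 does not hold at the origin. On $\Omega$ we have $\ell_{\bar\rho}(\cdot,y^*)-f(x^*)\ge\varphi$. So B3 also implies $\rho^*<\infty$ when $D=\Omega\cap B(x^*,\delta)$ and $\delta$ is small.

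Call $\pi$ *admissible* if $\pi_i\ge0$ for $i\in I$ and $\pi_i=0$ whenever $c_i(x^*)<0$. The Mangasarian–Fromovitz constraint qualification (MFCQ) says that no nonzero admissible $\pi$ satisfies $\nabla c(x^*)\pi=0$.

**Lemma 3.2.** *There is $C$ such that, for $x$ near $x^*$ and admissible $\pi$,*

1. *$\|\pi\|\le C\|\nabla c(x)\pi\|$ if the MFCQ holds;*
2. *$\|\pi-\pi^*\|\le C\|\nabla c(x)(\pi-\pi^*)\|$ if B2 holds.*

*Proof.* If $\nabla c(x^*)\eta\ne0$ for all nonzero $\eta$ in a closed cone, then, by compactness, $\|\eta\|\le C\|\nabla c(x)\eta\|$ on this cone for $x$ near $x^*$. This proves the first part.

For the second, take the cone of vectors $\eta$ with $\eta_i=0$ if $c_i(x^*)<0$, and $\eta_i\ge0$ if $i\in I$ and $\pi^*_i=0$. It contains $\pi-\pi^*$. If $\eta$ lies in this cone and $\nabla c(x^*)\eta=0$, then $\pi^*+t\eta$ is a multiplier for small $t>0$. Hence $\eta=0$ by B2. ∎

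Call a triple $(x,\pi,u)$ *compatible* if
$$c_i(x)=u_i\quad(i\in E),\qquad c_i(x)\le u_i,\quad\pi_i\ge0,\quad\pi_i(c_i(x)-u_i)=0\quad(i\in I).$$
For such a triple we write $d=\|x-x^*\|$ and $\Delta=\|\nabla\mathcal L(x,\pi)\|+\|u\|$. In the next lemma, $\pi$ need not be close to $\pi^*$.

**Lemma 3.3.** *Let B3 hold and let $M>0$. There are $\delta,C>0$ such that every compatible triple with $d\le\delta$, $\Delta\le\delta$ and $\|\pi\|\le M$ satisfies*
$$(\pi^*-\pi)^Tu\ge d^2/C-C\Delta^2.\tag{12}$$

*Proof.* Put $G=\mathcal L(x,\pi^*)-\mathcal L(x,\pi)$. Compatibility gives $G\le(\pi^*-\pi)^Tu$. If the lemma is false, there is a sequence of compatible triples, whose index $j$ we omit, with $d\to0$, $\Delta\to0$, $\|\pi\|\le M$ and

$$G<d^2/j-j\Delta^2.\tag{13}$$

We may assume that $\pi\to\hat\pi$ and that the set $\mathcal A=E\cup\{i\in I\mid\pi_i>0\}$ is constant. For $i\in\mathcal A$ we have $c_i(x)=u_i\to0$, so $c_i(x^*)=0$. Hence $\mathcal L(x^*,\pi)=f(x^*)=\mathcal L(x^*,\pi^*)$.

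Let $H^*=\nabla^2\mathcal L(x^*,\pi^*)$ and $\hat H=\nabla^2\mathcal L(x^*,\hat\pi)$. Expanding $\mathcal L(\cdot,\pi^*)$ about $x^*$ and $\mathcal L(\cdot,\pi)$ about $x$, we get

$$G=\tfrac12(x-x^*)^T(H^*+\hat H)(x-x^*)+O(\Delta d)+o(d^2).\tag{14}$$

In particular $G\ge-C(d^2+\Delta^2)$. By (13), $d>0$ for large $j$ and $\Delta=o(d)$.

Pass to a subsequence with $(x-x^*)/d\to\xi$. Since $u=o(d)$, we have $\nabla c_i(x^*)^T\xi=0$ for $i\in\mathcal A$, and $\nabla c_i(x^*)^T\xi\le0$ for the other active indices. Since $\nabla\mathcal L(x^*,\hat\pi)=0$ and $\hat\pi$ is supported in $\mathcal A$, also $\nabla f(x^*)^T\xi=0$. By B3, $\xi^TH^*\xi>0$.

The same equalities show that $\xi^T\nabla\mathcal L(x^*,\pi)=0$ for every term of the sequence. Multiply
$$\nabla\mathcal L(x,\pi)=\nabla\mathcal L(x^*,\pi)+\hat H(x-x^*)+o(d)$$
by $\xi^T/d$ and take limits. This gives $\xi^T\hat H\xi=0$. By (14), $G/d^2\to\frac12\xi^TH^*\xi>0$, which contradicts (13). ∎

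The first part of the next lemma is a known error bound [12]. The second part uses two standard facts.

- *Curve selection* [18]. If a point lies in the closure of a semianalytic set, there is an analytic curve that equals this point at $t=0$ and lies in the set for small $t>0$.
- *Łojasiewicz inequality* [3, Theorem 6.4]. If $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set and $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C|F_1|^\alpha$ for some $C,\alpha>0$.

**Lemma 3.4.** *Let B2 hold. There are $\delta,C,\alpha>0$ such that every compatible triple with $d\le\delta$ and $\Delta\le\delta$ satisfies*

1. *$d+\|\pi-\pi^*\|\le C\Delta$ if B3 holds;*
2. *$\|\pi-\pi^*\|\le C(\|u\|+\|\nabla\mathcal L(x,\pi)\|^\alpha)$ if B4 holds.*

*Proof.* For small $\delta$, the constraints that are inactive at $x^*$ satisfy $c_i(x)<u_i$, so $\pi$ is admissible. Since $\nabla c(x)(\pi-\pi^*)=\nabla\mathcal L(x,\pi)-\nabla\mathcal L(x,\pi^*)$, Lemma 3.2 gives

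$$\|\pi-\pi^*\|\le C(d+\Delta).\tag{15}$$

Under B3, (12) and (15) give $d^2\le C(d\Delta+\Delta^2)$. Hence $d\le C\Delta$, and the first part follows.

Now assume B4. By (15), it suffices to consider triples near $(x^*,\pi^*,0)$. Let $Z$ be the semianalytic set of compatible triples near this point with $\nabla\mathcal L(x,\pi)=0$. On $Z$, for each $i$,

$$\text{either}\quad|c_i(x)|\le|u_i|\quad\text{or}\quad\pi_i=\tilde\pi_i(x)=\pi_i^*=0.\tag{16}$$

Indeed, $c_i(x)=u_i$ if $i\in E$ or $\pi_i>0$. Otherwise $\pi_i^*=0$, because $\pi$ is near $\pi^*$, and then $\tilde\pi_i(x)\ne0$ forces $0<c_i(x)\le u_i$. It follows from (16) that $\|\tilde\pi(x)-\pi^*\|\le\bar\rho\|u\|$.

The gradient $\nabla\varphi(x)=\nabla\mathcal L(x,\tilde\pi(x))$ vanishes at $x^*$ and has a Lipschitz constant $\Gamma>0$ near $x^*$. By B4, for $x$ close to $x^*$,
$$0\le\varphi\big(x-\nabla\varphi(x)/\Gamma\big)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2\Gamma).$$
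On $Z$ we have $\nabla\varphi(x)=\nabla c(x)(\tilde\pi(x)-\pi)$. Lemma 3.2 therefore gives

$$\|\pi-\pi^*\|\le C\big(\sqrt{\varphi(x)}+\|u\|\big)\quad\text{on }Z.\tag{17}$$

We claim that $\|\pi-\pi^*\|\le C_0\|u\|$ on $Z$ near $(x^*,\pi^*,0)$, for some $C_0$. Otherwise $(x^*,\pi^*,0,0)$ lies in the closure of
$$\{(x,\pi,u,\beta)\in Z\times\mathbb R\mid\|u\|^2<\beta^2\|\pi-\pi^*\|^2\}.$$
Curve selection then yields an analytic curve in $Z$, starting at $(x^*,\pi^*,0)$, along which $\|\pi(t)-\pi^*\|$ has exact order $t^a$ for an integer $a\ge1$, and $u(t)=O(t^{a+1})$. Along this curve,
$$\frac{d}{dt}\varphi(x(t))=\sum_i\big(\tilde\pi_i(x(t))-\pi_i(t)\big)\frac d{dt}c_i(x(t)).$$

If the analytic function $c_i(x(t))$ is $O(t^{a+1})$, both factors of the $i$th term are $O(t^a)$. If it is not, then $|c_i(x(t))|>|u_i(t)|$ for small $t>0$, and the term vanishes by (16). Integrating, we get $\varphi(x(t))=O(t^{2a+1})$. By (17), $\|\pi(t)-\pi^*\|=O(t^{a+1/2})$. This contradiction proves the claim.

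Finally, apply the Łojasiewicz inequality to $F_1=\|\nabla\mathcal L(x,\pi)\|$ and $F_2=(\|\pi-\pi^*\|-C_0\|u\|)_+$ on the set of compatible triples in a small closed ball around $(x^*,\pi^*,0)$. ∎

**Theorem 3.2.** *Let B1 hold and let $M>0$. There is $\delta>0$ with the following property. Suppose that $x^k\in B(x^*,\delta)$ for all large $k$, and that one of these conditions holds:*

(a) *B2 and B3;*

(b) *B3, $\varepsilon_k=O(s_k^2)$, and either the MFCQ at $x^*$ or $\|(y^{k+1},z^k)\|\le M$ for all large $k$;*

(c) *B2, B4, and $\varepsilon_k\le\exp(-1/s_k)$ for all $k$.*

*Then $\{\rho_k\}$ is bounded. Along the successful iterations, $\|x^k-x^*\|$ is $O(s_k)$ in case (a) and $O(\sqrt{s_k})$ in case (b), and $\|(y^{k+1},z^k)-\pi^*\|=O(s_k)$ in cases (a) and (c).*

*Proof.* Fix a closed ball around $x^*$ on which Lemma 3.2 applies and the constraints inactive at $x^*$ remain negative. Under B2 or the MFCQ, that lemma bounds all the admissible $\pi$ that satisfy $\|\nabla\mathcal L(x,\pi)\|\le1$ at some point of the ball. Enlarge $M$ so that it exceeds this bound. Then take $\delta$ smaller than the radius of the ball and than the numbers given by Lemmas 3.3 and 3.4, whenever their hypotheses hold.

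We attach a compatible triple $(x^k,\pi^k,u^k)$ to each iteration. Start from $\pi^k=(y^{k+1},z^k)$ and $u^k=(V^k,\underline u^k)$, with $\underline u^k=(\underline h(x^k),\underline g(x^k))$. For each lower-level inequality with $w_i^k\le-\underline g_i(x^k)$, replace the corresponding entries of $\pi^k$ and $\underline u^k$ by zero. By (2) and (5), the triple is compatible and

$$\|\pi^k-(y^{k+1},z^k)\|+\|\underline u^k\|+\|\nabla\mathcal L(x^k,\pi^k)\|\le C\varepsilon_k.\tag{18}$$

Next we show that $\pi^k$ is admissible for large $k\in K$. Let $c_i(x^*)<0$. If $i$ is a lower-level index, or if $\rho_\infty<\infty$, then $u_i^k\to0$ along $K$, so eventually $c_i(x^k)<u^k_i$ and $\pi_i^k=0$. If $i$ is an upper-level index and $\rho_\infty=\infty$, then eventually $\pi^k_i=(\bar y_i^k+\rho_kc_i(x^k))_+=0$.

Consequently $\|\pi^k\|\le M$ for large $k\in K$. It follows that $V^k\to0$ along $K$: use $\|V^k\|\le s_k\to0$ if $\rho_\infty<\infty$, and $V^k=(y^{k+1}-\bar y^k)/\rho_k$ otherwise. By (18), $\Delta_k\to0$ along $K$. So Lemmas 3.3 and 3.4 apply, under their respective hypotheses, for large $k\in K$.

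Put $\omega_k=\max\{\|V^k\|,s_k\}$. Since $\varepsilon_k\le s_k$, we have $\Delta_k\le C\omega_k$. In case (c) we also have $\varepsilon_k^\alpha\le\exp(-\alpha/s_k)\le s_k/\alpha$. Thus, in cases (a) and (c), Lemma 3.4 gives

$$\|\pi^k-\pi^*\|\le C\omega_k,\tag{19}$$

and therefore

$$(y^*-y^{k+1})^TV^k\ge-C\omega_k^2.\tag{20}$$

In case (b), (20) follows from (12), because the lower-level part of $(\pi^*-\pi^k)^Tu^k$ is $O(\varepsilon_k)=O(s_k^2)$.

Suppose that $\rho_\infty=\infty$. Then (20) holds for all large $k$. At unsuccessful iterations $\omega_k=\|V^k\|$, so (3) gives
$$(y^*-\bar y^k)^TV^k\ge(\rho_k-C)\|V^k\|^2.$$
Hence (7) holds at all sufficiently late unsuccessful iterations. By Lemma 3.1 some phase never ends, which is a contradiction.

Thus $\rho_\infty<\infty$, and $\omega_k=s_k$ on $K$. The stated estimates follow from Lemma 3.4, (12), (18) and (19). ∎

Case (a) is the counterpart of [5, Theorem 3.1 and Corollary 3.1] for Algorithm 2.1. The assumption of [5] that the safeguards are eventually inactive is replaced by $y^*\in Y$. Case (b) removes uniqueness and, unlike [9], does not require any estimate to be close to a multiplier that satisfies the SOSC. Case (c) removes the SOSC. Lemma 2.2 bounds the number of subproblems in all three cases.

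## 4. An example and a lower bound

### 4.1 Behaviour of the unmodified methods

Consider the problem
$$\text{Minimize }\tfrac23(x_1^3+x_2^3)\quad\text{subject to}\quad x_1^2-x_2^2=0,\quad x\in\Omega=[0,1]^2,$$
with $Y=[-1,1]$ and $D=\Omega$. The solution is the origin, and every $\lambda$ is a multiplier there. The Hessian of the Lagrangian is $\operatorname{diag}(2\lambda,-2\lambda)$, so the SOSC fails for every $\lambda$. However, $\lambda=0$ is exact for all $\rho>0$. Thus $\rho^*=0$, and under Assumptions A1 and A2, Algorithm 2.1 never increases $\rho_1$.

Now apply the method of [2] or [5] with the usual first-order update and $\lambda^1\in(0,1)$. Given $\lambda^k\in(0,1)$, let $a\in(0,\lambda^k)$ solve $a+\rho_ka^2=\lambda^k$. In the variables $t_i=x_i^2$ the subproblem is strictly convex, and its gradient at $t=(0,a^2)$ is $(a,0)$. Hence its unique global minimizer is $x^k=(0,a)$. This point satisfies (2) with $z^k=0$ and $\varepsilon_k=0$, and it gives $\lambda^{k+1}=a$.

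Since $\lambda^k-\lambda^{k+1}\ge\rho_1(\lambda^{k+1})^2$, we have $\lambda^k\to0$. Moreover,
$$\sigma_k=|V^k|=(\lambda^{k+1})^2,\qquad\frac{\sigma_k}{\sigma_{k-1}}=\frac1{(1+\rho_k\lambda^{k+1})^2}.$$
Both methods increase the penalty parameter whenever this ratio exceeds $r$. If $\{\rho_k\}$ were bounded, the ratio would tend to 1, forcing infinitely many increases. Therefore $\rho_k\to\infty$, for every choice of $r$, $\gamma$ and $\rho_1$.

Deleting the variable $x_1$ leaves this recursion unchanged, and the SOSC then holds for every $\lambda<0$. So Theorem 3.2(b) also fails for the unmodified methods.

### 4.2 The number of subproblems

The factor $q$ in (6) cannot be avoided. Let $p=0$ and $Y=[-1,1]^m$. A *deterministic rule* chooses each pair $(\bar\lambda^k,\rho_k)\in Y\times(0,1]$ from the earlier subproblem solutions and the values and derivatives of $f$ and $h$ at those points.

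**Theorem 4.1.** *For every deterministic rule and every integer $T\ge1$, there is a $C^\infty$ problem on a compact interval $D=\Omega$, with $\rho^*=0$, and a run with globally solved subproblems, such that $\|h(x^k)\|\ge10^{-T}$ for $k=1,\dots,mT$.*

*Proof.* We define affine functions $F_1,\dots,F_{3mT}$ of $\lambda$ while the rule runs, numbering them in order of definition. We also put $F_0=0$. The *score* of $F_j$ at a query $(\lambda,\rho)$ is $F_j(\lambda)+\rho\|\nabla F_j\|^2/2$.

There are $T$ stages of $m$ queries each. Let $a_t=10^{-t}$ and $b^1=0$. At the start of stage $t$, define the $2m$ functions
$$-\tfrac89a_t^2+a_t\big(2a_t\pm(\lambda_i-b_i^t)\big),\qquad i=1,\dots,m.$$
At a query $(\bar\lambda,\rho)$ of this stage, choose an index $i$ that maximizes $|\bar\lambda_i-b_i^t|$ among those not yet chosen in the stage. Choose $\kappa_i^t\in\{-1,1\}$ with $\kappa^t_i(\bar\lambda_i-b_i^t)\le0$, and define the function

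$$-\tfrac89a_t^2+a_t\kappa_i^t(\lambda_i-b_i^t).\tag{21}$$

Let $j\ge1$ have the least score among the functions defined so far. Answer the query with $x=j$, $f(j)=F_j(0)$, $h(j)=\nabla F_j$ and zero derivatives. At the end of the stage, put $b^{t+1}=b^t+a_t\kappa^t$. Every answer satisfies $\|h\|\ge a_T$, and $\|b^{t'}-b^t\|_\infty\le\frac{10}9a_t$ for $t'\ge t$.

We check that each answer has the least score among all of $F_0,\dots,F_{3mT}$. By the choice of $i$, functions defined later in the same stage score no less than (21). Put $\beta=(\|\bar\lambda-b^t\|_\infty-2a_t)_+$. Since $\rho\le1$, the score of the answer is at most
$$-\tfrac89a_t^2+\tfrac12a_t^2-a_t\beta=-\tfrac7{18}a_t^2-a_t\beta<0.$$
A function of a later stage has score at least
$$-\tfrac8{900}a_t^2-\tfrac{a_t}{10}\big(2a_t+\beta+\tfrac{10}9a_t\big)=-\tfrac8{25}a_t^2-\tfrac{a_t}{10}\beta,$$
which is larger. The score of $F_0$ is zero. This completes the check.

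Let $\lambda^*=b^{T+1}\in Y$. Then $\kappa_i^t(\lambda_i^*-b_i^t)\ge\frac89a_t$ and $|\lambda_i^*-b_i^t|\le\frac{10}9a_t$ for all $i$ and $t$. Hence $F_j(\lambda^*)\ge0$ for all $j$.

Take $\Omega=[0,3mT]$ and $N_j=[j-\frac13,j+\frac13]$. Choose a $C^\infty$ map $h$ equal to $\nabla F_j$ on each $N_j$. Choose a $C^\infty$ function $f$ with $f=F_j(0)$ near $j$, $f\ge F_j(0)$ on $N_j$, and $f\ge\max_\Omega\|h\|_1$ on the rest of $\Omega$.

For $\lambda\in Y$, the value $\ell_\rho(x,\lambda)$ is at least the score of $F_j$ on $N_j$, with equality at $x=j$, and it is nonnegative elsewhere in $\Omega$. So all the answers are global minimizers of their subproblems. In the same way, $f+(\lambda^*)^Th\ge0$ on $\Omega$, while $f(0)=0$ and $h(0)=0$. Thus $f^*=0$ and $\lambda^*$ is exact for every $\rho>0$. ∎

On these problems, Algorithm 2.1 with $\rho_1=1$ and globally solved subproblems is a deterministic rule with a single phase. For fixed $r$, $\theta$ and $s_1$, it needs $O(m\log(m/\varepsilon))$ subproblems to obtain $\|h(x^k)\|\le\varepsilon$, by (6). For small $\varepsilon\le1/m$, this matches Theorem 4.1 up to a constant factor.

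## 5. Final remarks

Slow progress in an augmented Lagrangian method has two possible causes: the penalty parameter may be too small, or the first-order multiplier update may be slow. The usual tests increase the parameter in both situations, and the volume test (4) separates them. When the subproblems are approximately minimized over a compact set, this gives bounded parameters under a condition that is also necessary, with a nearly optimal explicit bound.

The results have limits. They concern a modified algorithm. When only stationarity is required, Theorem 3.2 gives sufficient conditions and not a characterization; in particular, it does not cover all the noncritical multipliers treated in [15].

Our counts refer to subproblems and ignore the cost of centroids and volumes, which is high for large $q$. Lemma 3.1 remains valid if each $Q_k$ is replaced by a larger set, so ellipsoids are a natural choice for an implementation. We report no numerical experiments, and the practical value of the cuts remains to be assessed.
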